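# Meta-Learning Subspaces for Zero-Sum Markov Games: Near-Optimal Convergence Rates with Equilibrium Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in multi-agent reinforcement learning (MARL) often face a stream of related games. For $K$ two-player zero-sum Markov games of horizon $H$, Mao et al. (2023) showed that a meta-learned initial policy gives an average Nash gap of order $1/T$ after $T$ iterations per game. Their bound involves a similarity metric generated by the algorithm's own iterates and a meta-learning error of order $1/\sqrt K$. For players who pool their full-information feedback, we prove the rate $\tilde O(H^{5/2}T^{-3/2}(\delta+H/K))$, where $\delta$ is the average $\ell_1$ distance of the games' Nash equilibria from a common policy pair. Our procedure learns a subspace, so it also benefits from equilibria that are far apart but nearly low-dimensional. With $A$ and $B$ actions, a variant certifies an $\varepsilon$-equilibrium in every game using $\tilde O(H+H^{5/3}(\delta/\varepsilon)^{2/3}+H\min\{A,B\}/K)$ iterations on average, including all queries of the meta-learner. We give lower bounds matching the last two terms for procedures that query one time step per iteration.

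## 1 Introduction

A strategic problem is seldom solved only once. Auctions are repeated under new demand, and controllers meet new adversaries in slightly altered environments. Meta-learning aims to turn the work done on earlier games into faster convergence on later ones.

Mao et al. [1] gave the first guarantees of this kind for Markov games. In the zero-sum case, they initialize optimistic mirror descent at an average of past best responses. Their main result (Theorem 2 of [1]) is

$$\frac1K\sum_{k=1}^K\text{NE-gap}(\bar\mu^k,\bar\nu^k)\le\tilde O\left(\frac{H^3}{T}\left(\frac{\Delta_{\mu,\nu}}K+\frac{A+B+H^2}{\sqrt K}\right)\right),\tag{1}$$

where $\Delta_{\mu,\nu}$ sums the KL divergences of the best responses in hindsight from their mean.

This bound leaves three questions open. The metric $\Delta_{\mu,\nu}$ stands in for the closeness of the equilibria, but it can be of order $K$ even for identical games (Proposition 1). Can the equilibria themselves control the rate? Can the orders $1/T$ and $1/\sqrt K$ be improved? Must the equilibria be close to a single point? We answer these questions by replacing the initial policy with an initial subspace.

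**Contributions.** 1) We give a base algorithm whose NE-gap is $\tilde O(H^{5/2}T^{-3/2})$ times the distance from an equilibrium to the initial subspace (Section 3.1). 2) We learn this subspace across games. Relative to (1), $1/T$ becomes $T^{-3/2}$, $1/\sqrt K$ becomes $1/K$, and the similarity metric no longer depends on the iterates (Section 3.2). 3) We bound the total number of iterations needed to certify a given accuracy in every game, and extend the bound to the most favorable choice among multiple equilibria (Section 3.3). 4) We prove lower bounds for randomized procedures that match in the horizon, the similarity and the accuracy (Section 4).

**Related Work.** Besides [1], the closest work is that of Harris et al. [2]. For matrix games, they obtain a $1/T$ rate under best-response similarity. They also obtain an $\varepsilon^{-2}$ iteration bound under equilibrium similarity, when exact equilibria of past games are supplied. For a single Markov game, policy optimization achieves $\tilde O(H^5/T)$ [3] and $\tilde O(H^3/T)$ [4].

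The exponent $3/2$ for a single matrix game is due to Karmarkar, O'Carroll and Sidford [6], building on [5]. Their bound does not improve with a good initialization. Our matrix solver borrows their idea of learning a model of the matrix from failed steps, together with a step-size condition in the style of [7]. We need a version with side constraints, and prove it using a coordinatewise averaging step in place of their multi-point method. Single-game lower bounds are known for deterministic [8] and randomized [9] algorithms. Like [9], and [10] before it, we use the fact that the unqueried block of a Gaussian matrix remains Gaussian.

Reusing subspaces is classical for linear systems [11] and has been studied for linear programs [12]. Warm starts from several predictions appear in [13], and warm starts with multiple optima in [14]. Our meta-algorithm adapts residual-based selection and its volume argument [15], Meyerson's rule of sampling in proportion to cost [16], and weighted majority [17].

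## 2 Preliminaries

**Zero-sum Markov game.** A game has $H$ steps, $S$ states, and $A,B\ge2$ actions for the max-player and the min-player. Its rewards are $r_h(s,a,b)\in[0,1]$ and its transitions are $P_h(\cdot|s,a,b)$. We write $M=\min\{A,B\}$ and $L=\log(2AB)$. The notation $\tilde O$ hides logarithmic factors, and $\Delta(m)$ is the simplex in $\mathbb R^m$.

**Policy and Nash equilibrium.** For a pair $\pi=(\mu,\nu)$ of Markov policies, let $V_h^{\dagger,\nu}$ and $V_h^{\mu,\dagger}$ be the best-response values, and let

$$\text{NE-gap}(\pi)=V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1).$$

The minimax values satisfy $Q_h^\star=r_h+P_hV^\star_{h+1}$, where $V_h^\star(s)$ is the value of the $A\times B$ matrix $Q_h^\star(s)$. By an *equilibrium* we mean a Markov perfect one, which plays a saddle point of every $Q_h^\star(s)$. We regard policy pairs as vectors in $\mathbb R^{HS(A+B)}$ with the norm

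$$\|\pi\|=\sum_{h=1}^H\Big(\max_s\|\mu_h(\cdot|s)\|_1+\max_s\|\nu_h(\cdot|s)\|_1\Big).$$

Every policy pair has norm $2H$, and $\mathrm{dist}$ refers to this norm.

**Feedback.** In one *iteration*, the players choose a step $h$, a function $V$ on states, and policies $(\mu_h,\nu_h)$. They observe $[Q\nu_h](s,\cdot)$ and $[\mu_h^\top Q](s,\cdot)$ for all $s$, where $Q=r_h+P_hV$. An iteration in [1] does this for all $H$ steps at once, so our upper bounds also hold under that count. Unlike the policy updates of [1], ours use both players' observations. Computations that need no queries are assumed to be exact.

Products of $Q(s)$ with arbitrary real vectors take two iterations, by splitting the vectors into positive and negative parts. Querying all pure actions of the player with fewer actions, backward in $h$, reveals $Q^\star$ in $HM$ iterations. We call this an *exact solve*. Our interest is in budgets far below $HM$.

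**Meta-learning.** The games $\mathbb G^1,\dots,\mathbb G^K$ share their state and action spaces. They are fixed in advance, are otherwise arbitrary, and arrive one at a time. An inner stage (the base algorithm) works on the current game, and an outer stage prepares the next initialization. The framework of [1] lets the outer stage access finished games, although the rule analyzed there does not need to. We use this access and account for its cost.

Fix any rule that assigns a saddle point to each matrix, such as the one of least Euclidean norm. Let $\pi^k$ be the resulting equilibrium of $\mathbb G^k$. The rule is immaterial when equilibria are unique, and Theorem 4 dispenses with it.

## 3 Meta-Learning Subspaces for Zero-Sum Markov Games

We first show how convergence in one game depends on an initial subspace, and then learn that subspace. Proofs are given in Appendix B.

### 3.1 Subspace-Dependent Convergence in an Individual Game

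If a payoff matrix is known on a subspace $W$, then only a fraction $\rho$ of the payoff remains unknown for policies within distance $\rho$ of $W$. Algorithm 1 uses this at every state and tries $J$ values of $\rho$. We describe the min-player's half. The max-player's half is symmetric and keeps its own value function $\underline V$.

> **Algorithm 1: Backward induction near a subspace**
>
> **Input:** a subspace $W\subseteq\mathbb R^{HS(A+B)}$ and integers $n,J\ge1$. Set $\overline V_{H+1}=0$.
>
> For $h=H,\dots,1$, and for all $s$ in parallel:
>
> 1. Let $Q=(r_h+P_h\overline V_{h+1})(s)$. Let $W_{h,s}\subseteq\mathbb R^B$ be the projection of $W$ onto the coordinates of $\nu_h(\cdot|s)$. Query $Q$ on a basis of $W_{h,s}$.
> 2. For $\rho=1,\frac12,\dots,2^{1-J}$, let
> $$Y_\rho=\{(v,u)\in W_{h,s}\times\Delta(2B):\ v+\rho[I,-I]u\in\Delta(B)\}.$$
> If $Y_\rho\ne\emptyset$, run $n$ rounds of Algorithm 3 (Appendix B.2) to minimize $\max_a[Q(v+\rho[I,-I]u)]_a$ over $Y_\rho$. This gives a candidate policy $y=v+\rho[I,-I]u$.
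> 3. Query all candidates. Let $\bar\nu_h(\cdot|s)$ be the one with the smallest $\max_a[Qy]_a$, and let $\overline V_h(s)$ be this value.

Throughout, we write

$$\lambda_n=\frac{1200HL^2}{n^{3/2}},\qquad \sigma=2H\cdot2^{-J},\qquad m_d=2d\,(J+1+\lceil\log_2d\rceil).$$

**Theorem 1.** *Algorithm 1 uses at most $4H\dim W+10HJn$ iterations. It returns a pair $\bar\pi$ together with its exact NE-gap. For every equilibrium $\pi^\star$,*

$$\text{NE-gap}(\bar\pi)\le\lambda_n\big(\mathrm{dist}(\pi^\star,W)+\sigma\big).$$

The algorithm does not need to know the distance. An ordinary initial policy corresponds to a one-dimensional $W$.

### 3.2 Sharper Convergence with Equilibrium Similarity

For $d\ge1$, we measure similarity by

$$\Delta_d:=\min_{\dim U\le d}\ \sum_{k=1}^K\mathrm{dist}(\pi^k,U),$$

where $U$ ranges over linear subspaces. In particular, $\Delta_1/K$ is at most the average distance of the equilibria from any fixed policy pair. By Pinsker's inequality, it is small whenever the equilibria are close in KL divergence. Larger $d$ covers more varied sequences: $\Delta_d=0$ if every $\pi^k$ is a mixture of $d$ unknown policy pairs.

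Identical games have $\Delta_1=0$. The metric in (1) does not have this property.

**Proposition 1.** *Run the procedure of [1, Theorem 2] with $T\ge3$ on $K\ge16$ copies of matching pennies ($H=S=1$, $r=I_2$), breaking ties between best responses in favor of pure actions. Then $\Delta_{\mu,\nu}\ge K/5$.*

Our outer stage stores equilibria that the current subspace fails to approximate. A *memory of capacity $n$* is a list of equilibria that starts empty and is emptied whenever it reaches $n$ elements.

> **Algorithm 2: Meta-learning with a fixed budget**
>
> **Input:** $K$, $T$, and a sampling rate $q\in(0,1]$. Set $J=\lceil\log_2(2K)\rceil$ and $n=\lfloor T/(14HJ)\rfloor$. Keep $J$ memories of capacity $n$, with spans $W_j$ and radii $\rho_j=2H\cdot2^{-j}$.
>
> For $k=1,\dots,K$:
>
> 1. **Inner stage:** run Algorithm 1 with $W=W_1+\dots+W_J$ and output $\bar\pi^k$.
> 2. **Outer stage:** with probability $q$, solve $\mathbb G^k$ exactly and insert $\pi^k$ into each memory $j$ with $\mathrm{dist}(\pi^k,W_j)>\rho_j$.

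**Theorem 2.** *Algorithm 2 uses at most $T$ inner iterations in each game. Simultaneously for all $d$ with $2m_d\le n$, a condition of the form $T\ge\tilde\Omega(Hd)$,*

$$\mathbb E\,\frac1K\sum_{k=1}^K\text{NE-gap}(\bar\pi^k)\le\frac{\lambda_n}{K}\left(12\sqrt{m_d}\,\Delta_d+\frac{4Hm_d}{q}\right)=\tilde O\left(\frac{H^{5/2}}{T^{3/2}}\left(\frac{\sqrt d\,\Delta_d}{K}+\frac{dH}{qK}\right)\right).\tag2$$

For $q=1$ the procedure is deterministic, and $d=1$ gives the rate in the abstract. To charge the outer stage as well, take $q=\min\{1,T/(HM)\}$. The outer stage then uses at most $T$ iterations per game in expectation. With $d=1$, the second term of (2) is still $\tilde O(H^3M/(TK))$, which improves the second term of (1) by a factor of at least $\sqrt K$, up to logarithms.

Since $\Delta_1\le2HK$, the first term of (2) with $d=1$ is always $\tilde O(H^{7/2}T^{-3/2})$. Up to logarithms, this is below the first term of (1) as soon as $\Delta_{\mu,\nu}/K\ge\sqrt{H/T}$. For smaller $\Delta_{\mu,\nu}$ we claim no inequality between the two metrics. One can then run both procedures and keep the better output, since computing an NE-gap takes $2H$ iterations.

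### 3.3 Certified Equilibria in Every Game

The next result fixes the accuracy and lets the budget vary. It counts every query, including those of exact solves.

**Theorem 3.** *For any $\varepsilon\in(0,1]$, there is a procedure whose output in every game has NE-gap at most $\varepsilon$ with probability one. Simultaneously for all $d\ge1$, its expected average number of iterations per game is*

$$\tilde O\left(Hd+H^{5/3}d^{1/3}\Big(\frac{\Delta_d}{K\varepsilon}\Big)^{2/3}+\frac{dHM}{K}\right).\tag3$$

The procedure needs no knowledge of $d$, $\Delta_d$ or $K$. Over the whole sequence, the last term amounts to $\tilde O(dHM)$ iterations. The corresponding total from (1) is $\tilde O(\sqrt K H^3(A+B+H^2)/\varepsilon)$.

When games have several equilibria, a fixed selection rule may hide their similarity. Let $\Delta_d^-\le\Delta_d$ be the minimum of $\sum_k\mathrm{dist}(\pi^k,U)$ over both $U$ and the choice of an equilibrium $\pi^k$ in each game.

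**Theorem 4.** *There is a procedure with the accuracy guarantee of Theorem 3 whose expected average number of iterations is, simultaneously for all $d\ge1$,*

$$\tilde O\left(Hd+H^{5/3}\Big(\frac{\Delta^-_d}{K\varepsilon}\Big)^{2/3}+\frac{dH^2SAB}{K}\right).$$

This also removes the factor $d^{1/3}$. In exchange, the last term is larger and the procedure maintains exponentially many weights. The procedures of Theorems 1–3 only solve explicit convex or convex–concave subproblems.

## 4 Lower Bounds for Meta-Learning

We now show that the dependence on similarity cannot be improved, even with free access to all other games. The proof is in Appendix C.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $N\ge200$, $\delta\in(0,1]$, and*

$$0<\varepsilon\le c\,\delta\min\Big\{1,\frac{H}{N^{3/2}\sqrt{\log N}}\Big\}.$$

*There is a distribution over games with $S=3$, $A=2N-1$ and $B=2N+1$ such that:*

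1. *Any $K$ games in its support satisfy $\Delta_1\le K\delta$, for every selection rule.*
2. *On independent draws, any randomized procedure whose $k$-th output has NE-gap at most $\varepsilon$ with probability at least $2/3$ spends at least $HN/2400$ iterations on $\mathbb G^k$ in expectation.*

When $\varepsilon/\delta$ is below a small constant, the largest admissible $N$ gives $\tilde\Omega(H^{5/3}(\delta/\varepsilon)^{2/3})$ iterations per game. This matches the middle term of Theorem 4, and that of (3) for $d=1$.

The last term of (3) is also necessary. Take $d$ independent draws followed by copies of the last one. Then $\Delta_d=0$, but $\Omega(dHM)$ iterations are needed in total. If one iteration may query all $H$ steps at once, both lower bounds are divided by $H$.

## 5 Concluding Remarks

Learning a subspace gives a $T^{-3/2}$ rate for sequences of zero-sum Markov games, governed by the geometry of their equilibria, with a meta-learning error of order $1/K$. Our procedures have two limitations. They pool the players' feedback, and they solve some games exactly, so a per-game budget that includes these solves holds only in expectation. It remains open whether either feature can be removed, and whether similar gains are possible for the potential and general-sum games also treated in [1].

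## A Technical Lemmas

**Lemma 1.** *Let $\rho\ge\sigma$, $\dim U\le d$ and $m=m_d$. There are no policy pairs $\pi_1,\dots,\pi_m$ that all lie within $\rho/(3\sqrt m)$ of $U$ and each lie farther than $\rho$ from the span of their predecessors.*

*Proof.* Suppose there are. By the Hahn–Banach theorem, there are linear functionals $\phi_i$ of norm one that vanish on $\pi_1,\dots,\pi_{i-1}$ and satisfy $\phi_i(\pi_i)>\rho$. The matrix $X=(\phi_i(\pi_j))$ is triangular, so $|\det X|>\rho^m$. Its entries are at most $2H$ in absolute value, so its singular values are at most $2Hm$.

Replacing each $\pi_j$ by a nearest point of $U$ gives a matrix of rank at most $d$, at squared Frobenius distance at most $m\rho^2/9$ from $X$. The squares of the $m-d$ smallest singular values of $X$ therefore sum to at most $m\rho^2/9$. Since $m-d\ge m/2$, their mean is at most $(\rho/2)^2$. By the AM–GM inequality,

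$$\rho^m<(2Hm)^d(\rho/2)^{m-d}.$$

Put $t=m/d$ and use $2H/\rho\le2^J$ to obtain $2^t<2^{J+1}dt$. But the definition of $m_d$ gives $2^{t/2}\ge2^{J+1}d$ and $2^{t/2}\ge t$, a contradiction. ∎

**Lemma 2.** *Consider a memory of capacity $n\ge2m_d$ and a radius $\rho\ge\sigma$. Suppose an alarm can occur in game $k$ only if $\pi^k$ is farther than $\rho$ from the memory's span. Suppose $\pi^k$ is inserted exactly when an alarm occurs and a fresh coin of bias $q$ shows heads. Then, for any $U$ with $\dim U\le d$,*

$$\mathbb E[\#\text{alarms}]\le2\,\#\{k:3\sqrt{m_d}\,\mathrm{dist}(\pi^k,U)>\rho\}+m_d/q.$$

*Proof.* Call the games counted on the right outliers. By Lemma 1, fewer than $m_d$ non-outliers are inserted during any one filling of the memory. Outliers therefore make up at least half of each completed filling, and

$$\#\text{insertions}\le2\,\#\text{outlier insertions}+m_d.$$

The left side has expectation $q\,\mathbb E[\#\text{alarms}]$, and each outlier is inserted with probability at most $q$. ∎

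**Lemma 3.** *Let $N\ge200$, and let $G\in\mathbb R^{(N-2)\times N}$ have independent standard Gaussian entries. Suppose an algorithm makes at most $t\le N/200$ adaptive queries $(x,v)\mapsto(G^\top x,Gv)$ and outputs $y$. Then the probability that*

$$\|Gy\|_2\le\frac1{200N}\quad\text{and}\quad\langle\mathbf 1,y\rangle\ge\frac1{3\sqrt N}\tag4$$

*is at most $1/8$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker G$, which is almost surely two-dimensional. We show that $y$ is unlikely to correlate with this kernel, whereas (4) forces it to.

Fix the algorithm's random seed. After each product $Gv$, also reveal $G^\top Gv$. Treat $y$ as one more right query, and orthonormalize the right queries to $v_1,v_2,\dots$. Just before $v_i$ is queried, let $\mathcal V$ and $\mathcal U$ be the spans of the right and left queries so far, including the added ones. Then $G\mathcal V\subseteq\mathcal U$ and $\dim\mathcal U+\dim\mathcal V\le3t$.

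Given the past, the block $X=\mathrm{Proj}_{\mathcal U^\perp}G|_{\mathcal V^\perp}$ is standard Gaussian. This follows by induction, since each product reveals at most one row or column of the current block, in a basis determined by the past (see also [9, Lemma 5.1]).

The subspace $\mathcal K=\mathrm{Proj}_{\mathcal V^\perp}\ker(\mathrm{Proj}_{\mathcal U}G)$ is determined by the past and has dimension at least $N-3t$. Because $G\mathcal V\subseteq\mathcal U$,

$$\mathrm{Proj}_{\mathcal V^\perp}\ker G=\mathcal K\cap\ker X.$$

This subspace has dimension at most two, and its conditional law is invariant under rotations of $\mathcal K$. Since $v_i\perp\mathcal V$, the length $\|\Pi v_i\|_2$ is at most that of the projection of $v_i$ onto this subspace. Hence

$$\mathbb E\sum_i\|\Pi v_i\|_2^2\le\frac{2(t+1)}{N-3t}\le\frac1{48}.$$

As $y$ lies in the span of the $v_i$, the event $\|\Pi y\|_2^2\ge\|y\|_2^2/2>0$ has probability at most $1/24$.

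Let $G^+$ be the pseudoinverse. The inverse Wishart mean is $\mathbb E(GG^\top)^{-1}=I$ in these dimensions. With rotation invariance, this gives $\mathbb E\|G^+\|_F^2=\mathbb E\|(G^+)^\top\mathbf 1\|_2^2=N-2$ and $\mathbb E\|\Pi\mathbf 1\|_2^2=2$. By Markov's inequality, outside an event of probability at most $1/12$,

$$\|G^+\|_F\le6\sqrt N,\qquad\|(G^+)^\top\mathbf 1\|_2\le6\sqrt N,\qquad\|\Pi\mathbf 1\|_2\le9.$$

Suppose these bounds and (4) hold. Since $(I-\Pi)y=G^+Gy$, both $\|(I-\Pi)y\|_2$ and $|\langle\mathbf 1,(I-\Pi)y\rangle|$ are at most $0.03/\sqrt N$. Thus $9\|\Pi y\|_2\ge\langle\mathbf 1,\Pi y\rangle\ge0.3/\sqrt N$, and so $\|\Pi y\|_2>\|(I-\Pi)y\|_2$. The probability of (4) is therefore at most $1/24+1/12=1/8$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

For each player and each step, the basis costs at most $2\dim W$ iterations. Each radius costs at most $4n$ iterations for Algorithm 3 and one for evaluation. The total is at most $4H\dim W+10HJn$.

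By construction, $\overline V_h=V_h^{\dagger,\bar\nu}$ and $\underline V_h=V_h^{\bar\mu,\dagger}$. The NE-gap is therefore known, and every matrix $Q$ has entries in $[0,H]$.

Fix $(h,s)$, and let $\delta_{h,s}\le1$ be the $\ell_1$ distance from $\nu_h^\star(\cdot|s)$ to $W_{h,s}$. One of the radii satisfies $\delta_{h,s}\le\rho\le2\delta_{h,s}+2^{1-J}$. Since $[I,-I]\Delta(2B)$ is the unit $\ell_1$ ball, some point of $Y_\rho$ represents $\nu_h^\star(\cdot|s)$. On $Y_\rho$, the objective equals $\rho H\max_a[p+Gu]_a$, where $p=Qv/(\rho H)$ is known and $G=[Q,-Q]/H$. Lemma 4 below gives

$$\overline V_h(s)\le\max_a[Q\nu_h^\star(\cdot|s)]_a+\lambda_n(\delta_{h,s}+2^{-J}).$$

Let $e_h=\max_s(\overline V_h-V_h^\star)(s)$. We have $Q\le Q_h^\star(s)+e_{h+1}$ entrywise, and $\nu_h^\star(\cdot|s)$ is optimal for $Q_h^\star(s)$. Hence

$$e_h\le e_{h+1}+\lambda_n\big(\max_s\delta_{h,s}+2^{-J}\big).$$

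Sum over $h$ and add the symmetric bound for the max-player. The distances sum to at most $\mathrm{dist}(\pi^\star,W)$, and the remaining terms sum to $\lambda_n\sigma$. ∎

### B.2 Supporting Lemma for Section 3

Let $G\in[-1,1]^{A\times B'}$, with $B'\le2B$, be accessible through products. Let $Y$ be a known nonempty compact convex set, with known affine maps $p:Y\to\mathbb R^A$ and $u:Y\to\Delta(B')$. Define

$$\ell(x,\xi)=x^\top(p(\xi)+Gu(\xi)),\qquad f(\xi)=\max_{x\in\Delta(A)}\ell(x,\xi).$$

We discard any coordinate of $u$ that vanishes on all of $Y$. We use the unnormalized divergence $D(y\|z)=\sum_i(y_i\log(y_i/z_i)-y_i+z_i)$. It satisfies

$$D(y\|z)\ge\sum_i(\sqrt{y_i}-\sqrt{z_i})^2,\qquad D(y\|z)\ge\tfrac12\|z\|_1-\|y\|_1\log2.\tag5$$

Both follow from $\log t\le t-1$, applied with $t=\sqrt{z_i/y_i}$ and $t=z_i/(2y_i)$, respectively.

The solver keeps a model $\hat G\in[-1,1]^{A\times B'}$, a positive center $z=(z_x,z_u)$, and weights $w=(w_x,w_u)\ge z$. We write $\|C\|_w^2=\sum_{i,j}w_{x,i}w_{u,j}C_{ij}^2$.

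> **Algorithm 3: Constrained matrix game solver**
>
> Set $\hat G=0$, $z=w=(\mathbf 1/A,\mathbf 1/B')$ and $\bar\eta^2=n/(3000L^2)$. Repeat $n$ times:
>
> 1. Query $Gz_u$ and $G^\top z_x$. With $E=G-\hat G$, these products determine the function
> $$\hat\ell(x,\xi)=\ell(x,\xi)-(x-z_x)^\top E(u(\xi)-z_u).$$
> 2. For $\eta>0$, let $(x,\xi)$ be a saddle point of $\eta\hat\ell(x,\xi)-D(x\|z_x)+D(u(\xi)\|z_u)$. Put $u=u(\xi)$, $y=(x,u)$ and $\Gamma=D(y\|z)$. Use $\eta=\bar\eta$ if this gives $\eta^2\Gamma\le\frac1{1000L}$. Otherwise choose $\eta<\bar\eta$ with $\frac1{2000L}\le\eta^2\Gamma\le\frac1{1000L}$.
> 3. Query $Gu$ and $G^\top x$. Put $\alpha=x-z_x$, $\beta=u-z_u$ and $e=(E\beta,-E^\top\alpha)$.
> 4. If $\eta^2\sum_iy_ie_i^2\le\Gamma/2$, **accept**. Set $z_i\leftarrow y_i\exp(\eta e_i)$. Then, wherever $z_i>w_i$, replace both numbers by $\sqrt{z_iw_i}$.
> 5. Otherwise **reject**. Project $\hat G$, in the norm $\|\cdot\|_w$, onto
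> $$\{G'\in[-1,1]^{A\times B'}:G'\beta=G\beta,\ G'^\top\alpha=G^\top\alpha\}.$$
>
> **Output:** the $\eta$-weighted average $\bar\xi$ of the accepted points $\xi$.

Step 2 needs no queries. The point $y$ is unique by strict convexity, and it is positive because $D$ has infinite slope at zero. By compactness and uniqueness, $y$ is continuous in $\eta$. Since $\Gamma$ stays bounded as $\eta\to0$, bisection finds the required $\eta$.

**Lemma 4.** *Algorithm 3 satisfies $f(\bar\xi)\le\min_Yf+600L^2/n^{3/2}$.*

*Proof.* **Accepted rounds.** For a comparator $y'=(x',u(\xi'))$, let $\Psi(y')=D(y'\|z)+D(y'\|w)$. Initially $\Psi(y')\le2L$. We show by induction that $\|w\|_1\le6L$ at all times, and that each accepted round satisfies

$$\eta\,[\ell(x',\xi)-\ell(x,\xi')]+\Gamma/2\le\Psi_{\rm before}(y')-\Psi_{\rm after}(y').\tag6$$

The optimality conditions in step 2 and the three-point identity give

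$$\eta[\hat\ell(x',\xi)-\hat\ell(x,\xi')]\le D(y'\|z)-D(y'\|y)-\Gamma.$$

By the definition of $\hat\ell$,

$$\ell(x',\xi)-\ell(x,\xi')=\hat\ell(x',\xi)-\hat\ell(x,\xi')+\langle e,y'-y\rangle.$$

By Cauchy–Schwarz, (5), and $\|z\|_1\le\|w\|_1\le6L$, both $\|\alpha\|_1^2$ and $\|\beta\|_1^2$ are at most $2(1+6L)\Gamma\le14L\Gamma$. Since $|E_{ij}|\le2$, we get $\eta\|e\|_\infty\le1$. For $\tilde z_i=y_i\exp(\eta e_i)$, it follows that

$$\begin{aligned}\eta\langle e,y'-y\rangle&=D(y'\|y)-D(y'\|\tilde z)+\sum_iy_i\big(\exp(\eta e_i)-1-\eta e_i\big)\\&\le D(y'\|y)-D(y'\|\tilde z)+\eta^2\sum_iy_ie_i^2.\end{aligned}$$

These three displays and the acceptance test prove (6) up to the averaging in step 4. That averaging preserves $z_iw_i$ and decreases $z_i+w_i$, so it can only decrease $\Psi$. It also restores $z\le w$ and never decreases $w$.

Now let $y'$ come from a saddle point of $\ell$. The bracket in (6) is then nonnegative, so $\Psi(y')\le2L$ throughout. By (5), $\|w\|_1\le4L+4\log2\le6L$, which closes the induction. Summing (6) also gives

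$$\sum_{\rm accepted}\Gamma\le4L.\tag7$$

**Rejected rounds.** Let $C$ be the change in $\hat G$. Then $C\beta=E\beta$, $C^\top\alpha=E^\top\alpha$ and $|C_{ij}|\le2$. Put $t_j=\sqrt{u_j}-\sqrt{z_{u,j}}$ and $g_u=\sum_jt_j^2$, and define $g_x$ likewise. By (5), $g_x+g_u\le\Gamma$. We have

$$\beta_j=t_j(2\sqrt{z_{u,j}}+t_j),\qquad(2\sqrt{z_{u,j}}+t_j)^2\le5(w_{u,j}+t_j^2),$$

and $x_i\le2w_{x,i}+2(\sqrt{x_i}-\sqrt{z_{x,i}})^2$. Cauchy–Schwarz therefore gives

$$\sum_ix_i(C\beta)_i^2\le5g_u\sum_{i,j}x_iC_{ij}^2(w_{u,j}+t_j^2)\le5g_u\big(2\|C\|_w^2+48Lg_x+4g_u\big).$$

Adding the symmetric bound yields

$$\sum_iy_ie_i^2\le\Gamma\big(10\|C\|_w^2+240L\Gamma\big).$$

Since $240L\eta^2\Gamma\le1/4$, a rejection implies $\|C\|_w^2>1/(40\bar\eta^2)$.

The convex set in step 5 contains $G$, so each rejection decreases $\|G-\hat G\|_w^2$ by at least $\|C\|_w^2$. This quantity increases only when $w$ grows. Because $w$ is nondecreasing and $|E_{ij}|\le2$, its initial value and all its increases total at most the final value of $4\|w_x\|_1\|w_u\|_1$, which is at most $36L^2$. There are thus at most $1440L^2\bar\eta^2<n/2$ rejections.

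**Conclusion.** Every round has $\eta^{-2}\le\bar\eta^{-2}+2000L\Gamma$. By (7), $\sum_{\rm accepted}\eta^{-2}\le11000L^2$. Hölder's inequality gives

$$\sum_{\rm accepted}\eta\ge\frac{(n/2)^{3/2}}{\sqrt{11000}\,L}\ge\frac{n^{3/2}}{300L}.$$

Finally, sum (6) for an arbitrary $(x',\xi')$ and use $\ell(x,\xi')\le f(\xi')$. This gives $\ell(x',\bar\xi)-f(\xi')\le2L/\sum_{\rm accepted}\eta\le600L^2/n^{3/2}$. ∎

### B.3 Proof of Proposition 1

We bound the contribution of the second stage of [1, Algorithm 1]. For $H=1$, this stage has two iterations and uses $Q=r$. Its policies differ from the initialization by at most three multiplicative updates, each changing the log-odds by at most $1/8$. In game $k+1$, the initialization is the mean of the first $k$ best responses for this stage, mixed with the uniform policy with weight $1/\sqrt K\le1/4$.

Label the actions $0,1$. Suppose the two players' best responses equal $a$ and $b$, respectively, in at least $15K/16$ games each. Then at most $K/8$ games have a pair other than $(a,b)$.

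For $k\ge K/2$, the initialization of game $k+1$ gives $a$ and $b$ probability at least $3/4$. Both keep probability above $1/2$ during the stage. The best responses in that game are therefore $(b,1-a)$, which differs from $(a,b)$. There are more than $K/8$ such games, a contradiction.

Hence one player has both best-response frequencies at least $1/16$. The KL divergences of pure actions from their mean sum to $K$ times the entropy of the mean, and this entropy exceeds $1/5$. ∎

### B.4 Proof of Theorem 2

Since $\dim W\le Jn$, the inner stage uses at most $14HJn\le T$ iterations. Let $U$ attain $\Delta_d$, and put $\delta_k=\mathrm{dist}(\pi^k,U)$. Say that memory $j$ has an alarm in game $k$ if $\mathrm{dist}(\pi^k,W_j)>\rho_j$.

Every $j$ with $\rho_j<\mathrm{dist}(\pi^k,W)$ has an alarm. The radii halve from $H$ down to $\sigma$, and the distance is at most $2H$. Therefore

$$\mathrm{dist}(\pi^k,W)\le\sigma+\sum_{j=1}^J\rho_j\,\mathbb 1[\text{memory }j\text{ has an alarm in game }k].$$

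Apply Lemma 2 to each memory. Using $\sum_j\rho_j\le2H$ and $\sum_{j:\rho_j<t}\rho_j\le2t$, we obtain

$$\mathbb E\sum_k\mathrm{dist}(\pi^k,W)\le K\sigma+12\sqrt{m_d}\sum_k\delta_k+\frac{2Hm_d}q.$$

Theorem 1 and $K\sigma\le H$ now give (2). ∎

### B.5 Proof of Theorem 3

Set $J=\lceil\log_2(8H\lambda_1/\varepsilon)\rceil$. The *levels* are the powers of two $n<M$. Level $n$ has a memory of capacity $n$ and the radius $\rho_n=\varepsilon/(2\lambda_n)\ge2\sigma$. In game $k$, go through the levels in increasing order:

1. Run Algorithm 1 with parameters $n,J$ and the span of memory $n$.
2. If the NE-gap is at most $\varepsilon$, return the result.
3. Otherwise the level *fails*. With probability $n/M$, solve the game exactly and insert $\pi^k$ into memory $n$. Then move to the next level.

If all levels fail, solve the game exactly and return $\pi^k$. The output always has NE-gap at most $\varepsilon$.

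A run at level $n$ costs at most $14HJn$ iterations. A failure causes an expected cost of $Hn$ in step 3. It is followed by either the next level or a final solve costing $HM\le2Hn$. If $F_n$ is the number of failures at level $n$, the expected total cost is thus at most

$$14HJK+29HJ\sum_nn\,\mathbb EF_n.\tag8$$

Levels $n<2m_d$ contribute at most $4m_dK$ to the sum. By Theorem 1, a failure implies that every equilibrium is farther than $\rho_n$ from the subspace used. Lemma 2 therefore applies to the other levels, with failures as alarms. With $\delta_k$ as in B.4,

$$\mathbb EF_n\le2\,\#\{k:n<n_k\}+\frac{m_dM}n,\qquad n_k:=\Big(\frac{7200\sqrt{m_d}\,HL^2\delta_k}{\varepsilon}\Big)^{2/3}.$$

Summing over powers of two,

$$\sum_nn\,\mathbb EF_n\le4m_dK+4\sum_kn_k+m_dM\lceil\log_2M\rceil.$$

By concavity, $\sum_k\delta_k^{2/3}\le K(\Delta_d/K)^{2/3}$. Substituting into (8) proves (3). ∎

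### B.6 Proof of Theorem 4

We keep the levels of B.5 and replace the memories. Let $\mathcal N$ be a $\kappa$-net of the unit ball, with $\kappa=\sigma/(4HM)$ and $|\mathcal N|\le(3/\kappa)^{HS(A+B)}$. Let $r=\lceil\log_2M\rceil$.

Level $n$ keeps a weight on each tuple of at most $n/r$ points of $\mathcal N$. A tuple of length $i\ge0$ starts with weight $(2|\mathcal N|)^{-i}$, so the total weight is at most $2$. The level draws $r$ tuples independently in proportion to their weights, and runs Algorithm 1 on their joint span.

Call a tuple *bad* for a game if every equilibrium is farther than $\rho_n$ from its span. An exact solve reveals $Q^\star$ and hence identifies the bad tuples. In step 3, we halve their weights in place of the insertion. The bound (8) still holds.

Let $U$ and a choice of equilibria attain $\Delta_d^-$, with distances $\delta_k$. Consider a level $n\ge rd$. By Auerbach's lemma, $U$ has a basis of unit vectors in which every $v\in U$ has coefficients of size at most $\|v\|$. A point of $U$ nearest to a policy pair has norm at most $4H$. Rounding this basis to $\mathcal N$ therefore gives a tuple $\tau$ whose span is within $\delta_k+4Hd\kappa\le\delta_k+\sigma$ of the $k$-th equilibrium. So $\tau$ is bad only if $\delta_k>\rho_n/2$.

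A failure requires all $r$ sampled tuples to be bad. If bad tuples hold at most half the weight, this has probability at most $1/M$. Otherwise, an update multiplies the total weight by at most $3/4$. Let $I$ count updates of the latter kind, and let $I'$ count updates at which $\tau$ is bad. Comparing the total weight with the weight of $\tau$ gives

$$2(3/4)^I\ge(2|\mathcal N|)^{-d}\,2^{-I'}.$$

Each failure causes an update with probability $n/M$. Taking logarithms and then expectations,

$$\mathbb EF_n\le\frac KM+3\,\#\{k:\delta_k>\rho_n/2\}+\frac{4M}{n}\big(1+d\log(2|\mathcal N|)\big).$$

The condition $\delta_k>\rho_n/2$ means $n<(4800HL^2\delta_k/\varepsilon)^{2/3}$. Levels $n<rd$ contribute at most $2rdK$ to the sum in (8). Summing as in B.5 and using $(A+B)M\le2AB$ completes the proof. ∎

## C Proof of Theorem 5

Set $H_0=\lfloor H/2\rfloor$, $\rho=\delta/(4H)$, $R=3\sqrt{\log N}$ and $\gamma=1/(400RN^{3/2})$. Since $H_0\ge H/3$, a small enough $c$ ensures

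$$\varepsilon\le\min\{\delta/64,\ H_0\delta\gamma/256\}.\tag9$$

**The stage matrix.** Let $G$ and $\Pi$ be as in Lemma 3. Call $G$ *good* if $\max_{i,j}|G_{ij}|\le R$ and $\|\Pi\mathbf 1\|_2>1/2$. The first condition fails with probability at most $2N^{-5/2}$. The second fails with probability at most $1/8$, because $\|\Pi\mathbf 1\|_2^2/N$ has the $\mathrm{Beta}(1,(N-2)/2)$ law. So $G$ is good with probability at least $1/2$.

The min-player's actions are $0$ and $\pm j$ for $j\in[N]$. For a mixed action $\nu$, put $m(\nu)=1-\nu(0)$ and $y(\nu)_j=\nu(+j)-\nu(-j)$. Define a matrix $\Phi$ by listing the $2N-1$ entries of $\Phi\nu$:

$$0,\qquad m(\nu)-2\rho,\qquad\frac{\rho}{2\sqrt N}-\langle\mathbf 1,y(\nu)\rangle,\qquad\pm\frac{[Gy(\nu)]_i}{R}-\rho\gamma\quad(i\in[N-2]).$$

Let $\beta_0=\rho$ and $\beta_b=1$ for $b\ne0$. For good $G$, we have $|\Phi_{ab}|\le2\beta_b$.

For good $G$, the mixed action with $m(\nu)=\rho$ and $y(\nu)=\rho\,\Pi\mathbf 1/\|\Pi\mathbf 1\|_1$ makes every entry except the first negative. Hence $\Phi$ has value zero, and its first row is the max-player's only optimal strategy. Every optimal $\nu$ has $m(\nu)\le2\rho$, so it is within $4\rho$ of the pure action $0$ in $\ell_1$.

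**The Markov game.** The states are *live* (the initial state), *win* and *lose*, with rewards $1/2$, $1$ and $0$. The last two are absorbing. For each $h\le H_0$, draw an independent Gaussian $G_h$ conditioned on being good, and form $\Phi_h$. From the live state, the pair $(a,b)$ leads to win and lose with probabilities $\beta_b/2\pm(\Phi_h)_{ab}/4$, respectively. Otherwise the state remains live. After step $H_0$, the state no longer changes.

By backward induction, $Q_h^\star(\text{live})=\frac{H-h+1}2+\frac{H-h}4\Phi_h$ for $h\le H_0$. All other matrices $Q_h^\star(s)$ are constant and do not depend on the draw. Each $\pi^k$ is therefore within $4\rho H_0\le\delta$ of one fixed policy pair. This proves the first claim.

**An accurate output solves most steps.** The probability of leaving the live state does not depend on the max-player's action. For a policy $\nu$, let $p_h$ be the probability of being live at step $h$. Then

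$$\text{NE-gap}(\mu,\nu)\ge V_1^{\dagger,\nu}(\text{live})-\frac H2=\sum_{h\le H_0}p_h\,\frac{H-h}{4}\max_a[\Phi_h\nu_h]_a.$$

All terms are nonnegative, and $H-h\ge H/2$. If $m(\nu_{h'})\le3\rho$ for all $h'<h$, then $p_h\ge1-4\rho H_0\ge1/2$.

Suppose the gap is at most $\varepsilon$. A first step with $m(\nu_h)>3\rho$ would contribute more than $H\rho/16=\delta/64$, contradicting (9). Hence $p_h\ge1/2$ for all $h\le H_0$.

Call step $h$ *solved* if $\max_a[\Phi_h\nu_h]_a\le\rho\gamma$. Each unsolved step contributes more than $\delta\gamma/64$, so by (9) at least $3H_0/4$ steps are solved. A procedure that succeeds with probability at least $2/3$ thus solves at least $H_0/2$ steps in expectation.

**Solving a step takes many iterations.** If step $h$ is solved, then $y(\nu_h)/\rho$ satisfies (4) for $G_h$. Fix all other matrices, including those of the other games. An iteration at step $h$ of this game can be simulated with one query to $G_h$, and no other iteration involves $G_h$.

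Stop the procedure before it exceeds $N/200$ iterations at this step, and define it arbitrarily on transcripts that no good matrix produces. Lemma 3 applies to the resulting algorithm. Conditioning on $G_h$ being good at most doubles probabilities. So step $h$ is solved within $N/200$ iterations with probability at most $1/4$.

In expectation, at least $H_0/2-H_0/4=H_0/4$ steps therefore receive more than $N/200$ iterations. The expected cost of the game is at least $H_0N/800\ge HN/2400$. ∎
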